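# THE COST OF AN UNKNOWN SUPPORT: NEARLY OPTIMAL COMMUNICATION FOR DISTRIBUTED SPARSE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to logarithmic factors, how many bits $T$ agents must send to a hub to minimize the average of their convex losses, when the minimizer is $k$-sparse and its support is unknown. For condition number $\kappa$ and high dimension, the answer is $k(T\sqrt\kappa+\kappa)$. Two agents therefore pay linearly in $\kappa$, and no acceleration is possible. With $\sqrt\kappa$ or more agents, the cost per agent falls to $k\sqrt\kappa$, and it falls no further. The upper bound uses a Frank-Wolfe type iteration in which sampled agents build an approximation of the global gradient, so that only the residual has to be sketched. The lower bound holds for arbitrary interactive randomized protocols.

***Index Terms*—** distributed optimization, sparse optimization, Frank-Wolfe algorithm, sketching, communication complexity

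## 1. INTRODUCTION

We study the problem

$$\min_{\theta\in\mathbb R^n}\ F(\theta):=\tfrac1T\textstyle\sum_{s=1}^T f_s(\theta)\quad\text{s.t.}\quad \theta\in\mathcal C:=\{\theta:\|\theta\|_1\le r\},\tag{1}$$

where only agent $s$ knows $f_s$, and $n,T\ge2$. Norms without a subscript are Euclidean.

**Assumption 1** *Each $f_s$ is convex with an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex. The solution $\theta^\star$ has at most $k$ non-zeros and lies in the interior of $\mathcal C$.*

We set $\kappa:=L/\mu$. The local gradients $\nabla f_s(\theta^\star)$ may be dense and arbitrarily large.

Lafond, Wai and Moulines [1] proposed to save communication in (1) by exploiting the sparsity of $\theta^\star$. They sample agents and coordinates inside the Frank-Wolfe (FW) algorithm, and their fast rate concerns a strongly convex $F$ with an interior solution. If the support of $\theta^\star$ were public, (1) would be a $k$-dimensional problem. We ask: *how much communication does it cost not to know the support?* Compressed sensing suggests a factor of $\log n$. We show that the cost is polynomial in $\kappa$ and depends on the size of the network.

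The agents are connected to a hub that has no data and relays what it receives. They know the problem parameters, share random bits, and have unlimited local computation. The cost of a protocol is the worst-case number of bits *sent by the agents*; this is the blackboard model. Let $\mathsf{Comm}(\varepsilon)$ be the least cost at which the hub finds $\hat\theta\in\mathcal C$ with $F(\hat\theta)-F(\theta^\star)\le\varepsilon$, with probability at least $2/3$, on every instance satisfying Assumption 1.

**Theorem 1** *(a) For $\varepsilon\le Lr^2/2$ and $E:=\lceil\log_2(2\kappa Lr^2/\varepsilon)\rceil$,*

$$\mathsf{Comm}(\varepsilon)=\mathcal O\big(k(T\sqrt\kappa+\kappa)\cdot\log^2(nT\kappa)\cdot E\log E\big).$$

*(b) There is a universal constant $C$ such that, for $\kappa\ge300$, $n\ge(Tk\kappa)^C$ and $\varepsilon\le\mu r^2/(40k^2)$,*

$$\mathsf{Comm}(\varepsilon)=\Omega\big(k(T\sqrt\kappa+\kappa)\big).$$

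With a known support, accelerated finite-sum methods [2] need $\tilde{\mathcal O}(k(T+\sqrt{T\kappa}))$ numbers from the agents, where $\tilde{\mathcal O}$ hides logarithms. Theorem 1 exceeds this by a factor of order $\sqrt\kappa$, both for $T=2$ and for $T\ge\kappa$.

### 1.1. Relation to Prior Work

The guarantees for coordinate sampling in [1] and its journal version [3] are polynomial in $n$ and $1/\varepsilon$. The FW lower bound of [4] concerns data split by features. The bit complexity bounds of [5, 6] do not use sparsity and are at least linear in $n$. Communication logarithmic in $n$ is obtained in [7] for statistical learning, at a cost polynomial in the inverse accuracy. The shared random projections of [8] replace $n$ by the trace of the Hessian, which is at least $n\mu$ here.

The best bound that we can assemble from earlier work combines such projections with restarted $\ell_1$ mirror descent [9, 10]. It is $\tilde{\mathcal O}(Tk\kappa)$, and Theorem 1(a) improves it by a factor of order $\min\{T,\sqrt\kappa\}$. We know of no earlier lower bound that grows polynomially with $\kappa$ under Assumption 1.

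Section 2 combines known tools, including the control variates of [11]. The new algorithmic step is the gradient estimator of Section 3.1, whose analysis builds on greedy approximation [12]. Proposition 3 adapts an information complexity argument of [13, 14]. The lower bound for many agents uses a new hard instance. Its analysis draws on symmetrization [15], Fisher information bounds [16], the argument for $\ell_\infty$ distance in [13], and hypercontractivity.

## 2. SKETCHED MIRROR DESCENT ALGORITHM

This section reduces (1) to estimating one gradient in the $\ell_\infty$ norm. Let $h(\theta):=F(\theta)-F(\theta^\star)$. As $\nabla F(\theta^\star)=0$, the following standard inequality holds [11].

**Fact 1** For all $\theta$, $\ \frac1T\sum_s\|\nabla f_s(\theta)-\nabla f_s(\theta^\star)\|^2\le2Lh(\theta)$.

The algorithm runs in epochs. An epoch starts with a public point $\bar\theta$ and a public bound $\Delta\ge h(\bar\theta)$. Define

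$$\rho:=\sqrt{2\Delta/\mu},\quad V:=\sqrt{2L\Delta},\quad R:=4\sqrt{k\Delta/\mu},\quad \alpha:=\frac{\Delta}{256R},\quad q:=\frac\alpha6,$$

so that $V^2/\alpha^2=2^{21}k\kappa$. Let $\theta^\circ$ be a $k$-sparse vector nearest to $\bar\theta$. Both $\theta^\star$ and $\theta^\circ$ are within $\rho$ of $\bar\theta$, and their difference is $2k$-sparse. Hence

$$\theta^\star\in\mathcal B:=\{\theta:\|\theta-\theta^\circ\|_1\le R\}.$$

Put $d_s(\theta):=\nabla f_s(\theta)-\nabla f_s(\bar\theta)$ and $b:=-\nabla F(\bar\theta)$. By Fact 1,

$$b=\tfrac1T\textstyle\sum_s d_s(\theta^\star),\qquad \|b\|^2\le\tfrac1T\sum_s\|d_s(\theta^\star)\|^2\le V^2.\tag{2}$$

A *sketch* is a public $m\times n$ matrix $S$ with independent uniform $\pm1/\sqrt m$ entries.

**Fact 2** For fixed $v$, we have $\mathbb E\,S^\top Sv=v$ and $\mathbb P(\|Sv\|<\|v\|/2)\le e^{-\Omega(m)}$ [17]. Each coordinate of $S^\top Sv-v$ is a linear combination of independent signs whose squared coefficients sum to at most $\|v\|^2/m$.

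Agents round the entries of $\sqrt m\,Sv$ to multiples of $q$. The resulting vector $\lfloor Sv\rceil$ satisfies

$$\|\lfloor Sv\rceil-Sv\|\le q,\qquad\|S^\top(\lfloor Sv\rceil-Sv)\|_\infty\le q.\tag{3}$$

Every vector that we sketch has norm at most $L(R+\rho)=\mathcal O(k\kappa q)$. An entry thus fits in a *word* of $\mathcal O(\log(nT\kappa))$ bits.

A rounded sketch of $b$ satisfying (3) costs $Tm$ words, however large the local gradients are. Indeed, let each agent round the sketch of $-\nabla f_s(\bar\theta)$. In each row, the $T$ resulting integers have a sum of magnitude $\mathcal O(T\sqrt n\,k\kappa)$. It suffices to send them modulo a number of that order, as in [18].

Suppose that a public estimate $\hat b$ of $b$ is available. Set $\eta:=2^{-10}/(LR^2)$ and $\bar t:=\lceil2^{20}k\kappa\ln(2n)\rceil$.

**SMD Algorithm:** For $t=1,\dots,\bar t$:

1. Let $\theta_t$ be the mean of the $2n$ vertices $a$ of $\mathcal B$ under weights proportional to $\exp(-\eta\langle a,\sum_{t'<t}g_{t'}\rangle)$.
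2. Draw a uniform agent $s_t$ and a one-row sketch $S_t$. That agent sends one word, and everyone sets $g_t:=S_t^\top\lfloor S_td_{s_t}(\theta_t)\rceil-\hat b$.

The output $\theta^+$ is the average of the $\theta_t$.

**Proposition 1** *If $\|\hat b-b\|_\infty\le\alpha$, then $\mathbb E\,h(\theta^+)\le\Delta/16$.*

*Proof.* Given the past, the mean of $g_t$ is within $2\alpha$ of $\nabla F(\theta_t)$ in $\ell_\infty$. By Fact 1 and (2), its conditional second moment satisfies

$$\mathbb E\|g_t\|_\infty^2\le\tfrac2T\textstyle\sum_s\|d_s(\theta_t)\|^2+8V^2\le8Lh(\theta_t)+24L\Delta.$$

The regret bound for exponential weights [19] states that

$$\textstyle\sum_t\langle g_t,\theta_t-\theta^\star\rangle\le\ln(2n)/\eta+(\eta R^2/2)\sum_t\|g_t\|_\infty^2.$$

Let $\bar h$ be the average of $\mathbb E\,h(\theta_t)$. Convexity and $\|\theta_t-\theta^\star\|_1\le2R$ give

$$\bar h\le\frac{\ln(2n)}{\eta\bar t}+\eta LR^2(4\bar h+12\Delta)+4\alpha R\le\frac{\bar h}{256}+\frac{3\Delta}{64}.$$

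Thus $\mathbb E\,h(\theta^+)\le\bar h\le\Delta/16$. **Q.E.D.**

## 3. DISTRIBUTED GRADIENT ESTIMATION

The direct estimate $\hat b=S^\top\lfloor Sb\rceil$ needs $\tilde{\mathcal O}(V^2/\alpha^2)$ rows, which gives the cost $\tilde{\mathcal O}(Tk\kappa)$. It treats $b$ as an arbitrary dense vector. By (2), however, $b$ is an average of the vectors $d_s(\theta^\star)$. Agent $s$ does not know $\theta^\star$, but it can list $d_s(\theta)$ for all sparse candidates $\theta$. We use these private lists as FW atoms.

### 3.1. Communication Efficient Estimation

Fix $W>0$ and an integer $1\le\tau\le W^2/\alpha^2$.

**Assumption 2** *Agent $s$ holds a set $\mathcal D_s\subset\mathbb R^n$ of at most $e^K$ atoms. There is a random pair $(s,d^\star)$, with $s$ uniform and $d^\star\in\mathcal D_s$, such that $\|\mathbb Ed^\star-b\|\le W/\sqrt\tau$ and $\mathbb E\|d^\star\|^2\le W^2$.*

The agents need not know the law of $d^\star$.

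**Residual FW Algorithm:**

1. Draw a sketch $S$ with $m_1$ rows. All agents contribute to $y:=\lfloor Sb\rceil$. Set $x_0:=0$.
2. For $t=1,\dots,\tau$, draw a uniform agent $s_t$. It selects
$$d^t\in\arg\min_{d\in\mathcal D_{s_t}}\ \|x_{t-1}+\lfloor Sd\rceil-y\|^2+\|d\|^2$$
and sends $\lfloor Sd^t\rceil$. Set $x_t:=x_{t-1}+\lfloor Sd^t\rceil-y$.
3. Draw fresh sketches $S_0,\dots,S_\tau$ with $m_2$ rows. All agents contribute to $\lfloor S_0b\rceil$, and agent $s_t$ sends $\lfloor S_0d^t\rceil$ and $\lfloor S_td^t\rceil$. Return

$$\hat b:=S_0^\top\Big(\lfloor S_0b\rceil-\tfrac1\tau\textstyle\sum_t\lfloor S_0d^t\rceil\Big)+\tfrac1\tau\sum_tS_t^\top\lfloor S_td^t\rceil.\tag{4}$$

Step 2 is a greedy variant of FW with step size $1/t$. It builds $\hat d:=\frac1\tau\sum_td^t$, which is never transmitted. The first term of (4) has small variance because $b-\hat d$ is short. The second has small variance because it averages $\tau$ independent sketches.

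**Proposition 2** *Under Assumption 2, there are*

$$m_1=\mathcal O(\tau(K+\log T)),\qquad m_2=\mathcal O\big(W^2\log n/(\tau\alpha^2)\big)$$

*for which $\|\hat b-b\|_\infty\le\alpha$ with probability at least $3/4$. The cost is at most $(T+2\tau)(m_1+m_2)$ words.*

*Proof.* Let $z:=\lfloor Sd^\star\rceil-y$, with $d^\star$ independent of $S$, and let $\bar z:=\mathbb E[z\mid S]$. We have $\|b\|\le2W$ and $8q^2\le W^2/\tau$. Fact 2 and (3) then give

$$\mathbb E\|\bar z\|^2\le3W^2/\tau,\qquad\mathbb E\|z\|^2\le19W^2.$$

Consider $\Phi_t:=\|x_t\|^2+\sum_{t'\le t}\|d^{t'}\|^2$. The atom $d^t$ minimizes $\Phi_t$, so it does at least as well as a fresh draw of $d^\star$ given $s=s_t$. Using $2\langle x_{t-1},\bar z\rangle\le\|x_{t-1}\|^2/\tau+\tau\|\bar z\|^2$, we obtain

$$\mathbb E\Phi_t\le(1+1/\tau)\,\mathbb E\Phi_{t-1}+23W^2.$$

Hence $\mathbb E\Phi_\tau\le40\tau W^2$, and $\Phi_\tau\le400\tau W^2$ with probability at least $0.9$.

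The vector $\hat d-b$ belongs to a set of at most $(Te^K)^\tau$ vectors that does not depend on $S$. By Fact 2 and a union bound, with probability at least $0.95$ the sketch preserves at least half the norm of each of them. On both events,

$$\|\hat d-b\|\le2(\|x_\tau\|/\tau+2q)\le41W/\sqrt\tau.$$

Now condition on Steps 1 and 2. Rounding changes (4) by at most $3q=\alpha/2$ in $\ell_\infty$. Without rounding, each coordinate of $\hat b-b$ is a linear combination of independent signs whose squared coefficients sum to at most

$$\frac{\|b-\hat d\|^2}{m_2}+\frac{\sum_t\|d^t\|^2}{\tau^2m_2}=\mathcal O\Big(\frac{W^2}{\tau m_2}\Big).$$

By Hoeffding's inequality and a union bound, all $n$ coordinates have magnitude at most $\alpha/2$ with probability at least $0.9$. **Q.E.D.**

### 3.2. Total Communication Cost

*Proof of Theorem 1(a).* Take $\tau:=\lceil\sqrt\kappa\rceil$. The set of $k$-sparse vectors within $\rho$ of $\bar\theta$ has a net $\mathcal N$ of mesh $\rho/\sqrt{\kappa\tau}$ and size at most $\binom nk(3\sqrt{\kappa\tau})^k$. Let $\mathcal D_s:=d_s(\mathcal N)$, and let $d^\star$ be the value of $d_s$ at the net point nearest to $\theta^\star$. Then

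$$\|d^\star-d_s(\theta^\star)\|\le L\rho/\sqrt{\kappa\tau}=V/\sqrt\tau.$$

By (2), Assumption 2 holds with $W=2V$ and $K=\mathcal O(k\log(n\kappa))$. Both $m_1$ and $m_2$ are $\mathcal O(k\sqrt\kappa\log(nT\kappa))$. One run of Residual FW followed by SMD therefore costs

$$\mathcal O\big(k(T\sqrt\kappa+\kappa)\log(nT\kappa)\big)\ \text{words}.$$

By Propositions 1 and 2 and Markov's inequality, it gives $h(\theta^+)\le\Delta/4$ with probability at least $1/2$.

Each epoch makes $\lceil\log_2(3E)\rceil$ independent runs. For each run, $|F(\theta^+)-F(\bar\theta)|=\mathcal O(k\kappa\Delta)$ because $\theta^+\in\mathcal B$. Modular summation gives this difference within $\Delta/8$, using $T$ words. The run with the smallest estimate supplies the next $\bar\theta$. It satisfies $h\le\Delta/2$, except with probability $1/(3E)$.

Start from $\bar\theta=0$ and $\Delta=Lr^2/2$. Abort if a step is undefined or a word overflows, which can happen only after a failed epoch. With probability at least $2/3$, all $E$ epochs succeed, and then $h(\bar\theta)\le\Delta\le\varepsilon/(4\kappa)$. Return the $k$-sparse point of $\mathcal C$ nearest to $\bar\theta$. It is within $2\rho$ of $\theta^\star$, so its error is at most $2L\rho^2=4\kappa\Delta\le\varepsilon$. **Q.E.D.**

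## 4. COMMUNICATION LOWER BOUNDS

By rescaling, take $\mu=1$, $r=2k$ and $\varepsilon\le1/10$. Our instances use $k$ blocks of $N$ coordinates. Every other coordinate $i$ contributes $\theta_i^2/2$ to each loss. All solutions are $k$-sparse $0/1$ vectors, so rounding an $\varepsilon$-accurate output recovers $\theta^\star$.

Fix a protocol of cost $B$, with transcript $\Pi$. It can also be run on losses that violate Assumption 1, stopping after $B$ bits. Logarithms in this section have base 2. We write $\mathsf H^2(P,Q):=\frac12\|\sqrt P-\sqrt Q\|^2$, and recall that $\mathrm{TV}\le\sqrt2\,\mathsf H$.

**Fact 3** [13] The transcript laws $P_{x,y}$ of a two-party protocol with private coins satisfy

$$\mathsf H(P_{x,y},P_{x',y'})=\mathsf H(P_{x',y},P_{x,y'}),\qquad\mathsf H^2(P_{x,y},P_{x',y})\le2\mathsf H^2(P_{x,y},P_{x',y'}).$$

If $\xi$ is a uniform bit and $\Pi$ has law $P_\xi$ given $\xi$, then $I(\xi;\Pi)\ge\mathsf H^2(P_0,P_1)$.

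### 4.1. No Acceleration with Few Agents

**Proposition 3** *With $N=\lfloor\kappa/6\rfloor$, we have $B\ge k(N-1)/288$, even for least squares losses with a common minimizer.*

*Proof.* Divide the agents between Alice and Bob, with at least $T/3$ on each side. In each block, Alice and Bob hold subsets $X$ and $Y$ with exactly one common element $i$. Alice's agents use the sum over blocks of

$$3\big(\textstyle\sum_{j\in X}\theta_j-1\big)^2+3N\sum_{j\notin X}\theta_j^2,$$

and Bob's agents do the same with $Y$. These losses have $6N$-Lipschitz gradients, and both vanish at the point that equals the basis vector $e_i$ in each block. For $u$ supported in one block,

$$u^\top\nabla^2F\,u\ge2\big(\textstyle\sum_{j\in X}u_j\big)^2+2N\sum_{j\ne i}u_j^2\ge\|u\|^2,$$

because $u_i^2\le2(\sum_{j\in X}u_j)^2+2(N-1)\sum_{j\ne i}u_j^2$. So Assumption 1 holds, and the protocol finds all the common elements.

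Choose these elements uniformly and independently. Give each other coordinate to a random owner, who includes it according to a fair bit, while the other player excludes it. Given the public coins, common elements and owners, the $k(N-1)$ bits are independent. Their average conditional information with $\Pi$ is thus at most $\iota:=B/(k(N-1))$.

Pick a random block, its common element $i$, and a random $i'\ne i$ in that block. Condition on $(i,i')$, the public coins, the other common elements, and the owners of the coordinates other than $i'$. Let $P_{x,y}$ be the transcript law when $x,y\in\{0,1\}^2$ describe the membership of $(i,i')$ in $X$ and $Y$. The remaining bits act as private coins. Fact 3 gives

$$\mathbb E\big[\mathsf H^2(P_{10,10},P_{11,10})+\mathsf H^2(P_{10,10},P_{10,11})\big]\le2\iota.$$

By Fact 3 and the triangle inequality,

$$\mathbb E\,\mathsf H^2(P_{10,10},P_{11,11})=\mathbb E\,\mathsf H^2(P_{11,10},P_{10,11})\le4\iota.$$

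Exchanging $i$ and $i'$ gives $\mathbb E\,\mathsf H^2(P_{01,01},P_{11,11})\le4\iota$. Hence $\mathbb E\,\mathsf H^2(P_{10,10},P_{01,01})\le16\iota$. These two laws correspond to different correct answers, so their expected total variation distance is at least $1/3$. Thus $16\iota\ge1/18$. **Q.E.D.**

### 4.2. The Cost per Agent in Large Networks

Let $G:=\lfloor\sqrt\kappa/17\rfloor\ge1$, and let $N$ be the ceiling of a sufficiently large fixed power of $Tk\kappa$. A *pattern* is a random $a\in\{0,1\}^{kN}$ with independent blocks. Each block is zero with probability $1/100$, and is otherwise a uniform basis vector.

In our instance, some agents hold additive shares of a pattern buried in noise. The other agents, split into $G$ groups, hold the components of that noise, hidden in long lists. We first show that share holders cannot learn the pattern cheaply, and then that the groups cannot help them.

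Fix $\lambda\in[3,5]$ and $\sigma^2:=G/(2N)$. Give Alice and Bob

$$X=U+\lambda a+Z_1,\qquad Y=-U+Z_2,\tag{5}$$

where the pattern $a$, the mask $U\sim\mathcal N(0,\omega^2I)$ and $Z_1,Z_2\sim\mathcal N(0,\sigma^2I)$ are independent.

**Proposition 4** *Every deterministic protocol of at most $m$ bits on (5) satisfies*

$$I(a;\Pi)\le k+100\sqrt{km/G}\,\log(N+1)+o(1),$$

*where $o(1)\to0$ as $\omega\to\infty$, uniformly over such protocols.*

*Proof.* Let $P_{u,v}$ be the transcript law on inputs $u+Z_1$ and $-v+Z_2$. It factors as $P_{u,v}(\pi)=p_\pi(u)p'_\pi(v)$, where each factor is the Gaussian measure of a set.

A standard Gaussian vector conditioned on an event of probability $p$ has a mean of squared norm at most $2\log(1/p)$. This follows from Jensen's inequality applied to its moment generating function. Therefore $\|\nabla\ln p_\pi\|^2\le2\sigma^{-2}\log(1/p_\pi)$, and likewise for $p'_\pi$. Define $\mathcal I_i(u,a):=\|\partial_{u_i}\sqrt{P_{u+\lambda a,u}}\|^2$. For all $u$ and $a$, with $P=P_{u+\lambda a,u}$,

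$$\sum_i\mathcal I_i(u,a)=\frac14\sum_\pi P(\pi)\|\nabla\ln p_\pi+\nabla\ln p'_\pi\|^2\le\frac1{\sigma^2}\sum_\pi P(\pi)\log\frac1{P(\pi)}\le\frac m{\sigma^2}.\tag{6}$$

Let $a^j$ be $a$ with block $j$ set to zero. If $a=a^j+e_i$, Fact 3 lets us shift both players' inputs:

$$\mathsf H^2(P_{u+\lambda a^j,u},P_{u+\lambda a,u})\le2\mathsf H^2(P_{u+\lambda a^j,u},P_{u+\lambda a,\,u+\lambda e_i})\le\lambda^2\!\int_0^1\!\mathcal I_i(u+t\lambda e_i,a^j)\,dt.$$

We average this over $u=U$ and $a$. By (6), the integrand is bounded, so removing the shift $t\lambda e_i$ changes its mean by $o(1)$. Given $a^j$, each $i$ in block $j$ has probability at most $1/N$. The law of $a^j$ is at most $100$ times the law of $a$. Summing over blocks and using (6) again,

$$\sum_j\mathbb E\,\mathsf H^2(P_{U+\lambda a^j,U},P_{U+\lambda a,U})\le\frac{100\lambda^2m}{N\sigma^2}+o(1)\le\frac{5000\,m}G+o(1).$$

Consequently, $\Pi$ can be coupled to a transcript $\Pi_j$ whose law given $a$ depends only on $a^j$, in such a way that $t_j:=\mathbb P(\Pi\ne\Pi_j)$ satisfies $\sum_jt_j\le100\sqrt{km/G}+o(1)$. Revealing $\Pi_j$, then the indicator of $\Pi\ne\Pi_j$, then $\Pi$, gives

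$$I(a;\Pi\mid a^j)\le1+t_j\log(N+1).$$

The blocks are independent, so $I(a;\Pi)\le\sum_jI(a;\Pi\mid a^j)$. **Q.E.D.**

We also use Gaussian hypercontractivity [20, Ch. 11].

**Fact 4** If $Z,w$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$, then $\mathbb E[\phi(Z)\psi(w)]\le\|\phi\|_{L^{1+\varrho^2}}\|\psi\|_{L^2}$.

**Proposition 5** *If $T\ge4G$, then $B\ge cTkG$ for a universal $c>0$.*

*Proof.* Suppose that $B<cTkG$, with $c$ sufficiently small.

*Step 1: the instance.* Draw a list of $M:=\lceil N^{k/8}\rceil$ independent items $(a_\ell,w_{1,\ell},\dots,w_{G,\ell})$. Here $a_\ell$ is a pattern and the $w_{g,\ell}$ are independent $\mathcal N(0,I/N)$ vectors. Group $g$ knows $A:=(a_\ell)_\ell$ and $W_g:=(w_{g,\ell})_\ell$. Choose $J\in[M]$ uniformly. Write $(a^\star,w_1^\star,\dots,w_G^\star)$ for item $J$, and let $Z:=\sum_gw_g^\star$.

With $\gamma_{g,\ell}:=a_\ell+Gw_{g,\ell}$ and $L_0:=288G^2$, define the Moreau envelope

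$$\varphi_g(\theta):=\min_x\Big\{\max_\ell\big(\langle\gamma_{g,\ell},x\rangle-\tfrac12\|a_\ell\|^2\big)+\tfrac{L_0}2\|x-\theta\|^2\Big\}.$$

It is convex and has an $L_0$-Lipschitz gradient. Assign $T_1:=G\lfloor T/(2G)\rfloor$ agents equally to the groups, and call the other $T_2\ge T/2$ agents share holders. Set $\lambda:=1+T/T_1\in[3,5]$. Members of group $g$ and share holders have, respectively, the losses

$$\tfrac12\|\theta\|^2+\varphi_g(\theta)\qquad\text{and}\qquad\tfrac12\|\theta\|^2-T_1\langle u_s,\theta\rangle.$$

The shares are $u_s:=v_s-\bar v+(\lambda a^\star+Z)/T_2$, where the $v_s$ are independent $\mathcal N(0,2\omega^2I)$ vectors with average $\bar v$. All losses are $1$-strongly convex and have $\kappa$-Lipschitz gradients.

With probability at least $0.97$, the following hold for all $g$, all $\ell$ and all $\ell'\ne J$:

$$\|a^\star\|_0\ge\tfrac k2,\quad\|a_{\ell'}-a^\star\|^2\ge\tfrac k4,\quad\|w_{g,\ell}\|\le2\sqrt k,\quad G|\langle w_{g,\ell},a^\star\rangle|\le\tfrac k{64}.\tag{7}$$

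The first condition fails with probability at most $0.02$, by Markov's inequality. If it holds, the second can fail only when another pattern shares at least $k/4$ non-zeros with $a^\star$. This has probability at most $M2^kN^{-k/4}$. By Gaussian tail bounds, the last two fail with probability at most $3GM\exp(-kN/(2^{13}G^2))$. These two bounds sum to less than $0.01$ for our $N$.

Assume (7), so that $\|\gamma_{g,\ell}\|\le3G\sqrt k$. At $x=a^\star-\gamma_{g,J}/L_0$, the affine piece $J$ exceeds any other piece $\ell$ by

$$\tfrac12\|a_\ell-a^\star\|^2+G\langle w_{g,J}-w_{g,\ell},a^\star\rangle-\frac{\langle\gamma_{g,J}-\gamma_{g,\ell},\gamma_{g,J}\rangle}{L_0}\ge\frac k8-\frac k{32}-\frac k{16}>0.$$

Hence $\nabla\varphi_g(a^\star)=\gamma_{g,J}$, and

$$T\nabla F(a^\star)=Ta^\star+T_1(a^\star+Z)-T_1(\lambda a^\star+Z)=0.$$

Thus Assumption 1 holds with $\theta^\star=a^\star$. Call it a *success* when $\|a^\star\|_0\ge k/2$ and the rounded output equals $a^\star$. Success has probability at least $0.64$.

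*Step 2: reduction to two share holders.* Some two share holders, say $1$ and $2$, together send at most $4ckG$ bits in expectation. Stop the protocol if they would exceed $m:=400ckG\le kG$ bits. This loses probability at most $0.01$.

Let $Z'$ be an independent copy of $Z$, and put $Z_{1,2}:=(Z\pm Z')/2$. Replace the shares by

$$u_1=v_1-\bar v+\lambda a^\star+Z_1,\qquad u_2=v_2-\bar v+Z_2,\qquad u_s=v_s-\bar v\quad(s\ge3).$$

Given everything but $(v_s)_s$, this translates the shares by a vector that has zero sum over $s$ and does not depend on $\omega$. For large $\omega$, the joint law therefore changes by at most $0.01$ in total variation.

The vector $U:=(v_1-v_2)/2$ is independent of $(v_s-\bar v)_{s\ge3}$. Fix the latter vectors and all coins, keeping the success probability above $0.6$. We obtain a deterministic protocol between the groups and two players. Up to known shifts, these two players hold (5) with $a=a^\star$. Denote the law of this experiment by $\mathsf P$.

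*Step 3: an independent list.* Let $\mathsf Q$ be the same experiment, except that $(a^\star,w^\star)$ is a fresh item, independent of the list and of $J$. Condition on the list and apply Proposition 4. For small $c$ and large $N$ and $\omega$,

$$I_{\mathsf Q}(a^\star;\Pi)+1\le(k\log N)/2000.\tag{8}$$

The event $\Pi=\pi$ is the intersection of a condition on $(X,Y)$ and one condition on each $(A,W_g)$. Let $\zeta_\pi(a^\star,Z)$ be the probability of the first condition given $(a^\star,Z)$. Let $\zeta_\pi(a^\star)$ be its mean over $Z$, and $\zeta_\pi$ its overall mean. With $\Gamma:=N^{k/100}$, define

$$\mathcal E:=\{\,2^{-m}/20\le\zeta_\Pi(a^\star)\le\Gamma\zeta_\Pi\,\}.$$

At most $2^m$ transcripts are consistent with a given list, so the left inequality fails with $\mathsf Q$-probability at most $0.05$. The ratio $\zeta_\Pi(a^\star)/\zeta_\Pi$ is the posterior-to-prior ratio of $a^\star$. The positive part of its logarithm has mean at most $I_{\mathsf Q}(a^\star;\Pi)+1$. By (8) and Markov's inequality, the right inequality also fails with probability at most $0.05$.

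A pattern with at least $k/2$ non-zeros has prior probability at most $N^{-k/2}$. Therefore

$$\mathsf Q(\mathcal E^c)\le0.1,\qquad\mathsf Q(\text{success})\le0.1+\Gamma N^{-k/2}\le0.11.\tag{9}$$

*Step 4: comparison of $\mathsf P$ and $\mathsf Q$.* Fix $\Pi=\pi$ and $J=\ell$. All densities below are relative to the prior. Under $\mathsf Q$, let $\chi_0$ be the density of $a_\ell$ given $\pi$, and let $\chi_g(\cdot\,;A)$ be the density of $w_{g,\ell}$ given $(\pi,A)$. The $W_g$ remain independent given $(\pi,A)$.

In the likelihood ratio of $(\Pi,J,a^\star,w^\star)$ between $\mathsf P$ and $\mathsf Q$, the factor $\zeta_\pi(a^\star,Z)$ cancels. By Bayes' rule, what remains is the posterior density of item $\ell$, evaluated at $(a^\star,w^\star)$:

$$\Lambda=\chi_0(a^\star)\,\mathbb E_A\Big[\textstyle\prod_g\chi_g(w_g^\star;A)\ \Big|\ \pi,\ a_\ell=a^\star\Big].$$

Since $\prod_g\chi_g\ge1-\sum_g(1-\chi_g)_+$, we have

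$$(1-\Lambda)_+\le\psi_0(a^\star)+\textstyle\sum_{g=1}^G\psi_g(a^\star,w_g^\star),\tag{10}$$

where $\psi_0:=(1-\chi_0)_+$ and

$$\psi_g(a,w):=\min\{1,\chi_0(a)\}\ \mathbb E_A\big[(1-\chi_g(w;A))_+\mid\pi,\ a_\ell=a\big].$$

These functions take values in $[0,1]$. The prior mean of $\psi_0$ is the total variation distance between the posterior and the prior of $a_\ell$. The prior mean of $\psi_g$ is at most the corresponding distance for $w_{g,\ell}$ given $(\pi,A)$, averaged over $A$ given $\pi$. Independence of the items gives

$$\textstyle\sum_\ell I_{\mathsf Q}(a_\ell;\Pi)\le B,\qquad\sum_\ell I_{\mathsf Q}(w_{g,\ell};\Pi\mid A)\le B.$$

By Pinsker's inequality, each prior mean, averaged over $(\Pi,J)$, is at most $\beta:=\sqrt{B/M}$.

It remains to pass from the prior to the posterior of $(a^\star,w^\star)$. On $\mathcal E$, the density of $a^\star$ given $\Pi$ is at most $\Gamma$. The density of $w^\star$ given $(\Pi,a^\star)$ is

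$$\phi(Z)=\zeta_\Pi(a^\star,Z)/\zeta_\Pi(a^\star)\le20\cdot2^m.$$

It has mean one, so $\|\phi\|_{L^{1+1/G}}\le(20\cdot2^m)^{1/(G+1)}\le5\cdot2^k$. Moreover, it depends only on the sum $Z$, whose correlation with each $w_g^\star$ is $G^{-1/2}$. Fact 4, the bound $\psi_g^2\le\psi_g$ and Jensen's inequality now yield

$$\mathbb E_{\mathsf Q}[\mathbf 1_{\mathcal E}\,\psi_g]\le5\cdot2^k\sqrt{\Gamma\beta}\le5B^{1/4}(2N^{-1/40})^k,\qquad g=0,\dots,G.$$

For our $N$, these $G+1$ terms sum to at most $0.1$. By (9) and (10), the total variation distance $\mathbb E_{\mathsf Q}(1-\Lambda)_+$ is at most $0.2$. Thus $\mathsf P(\text{success})\le0.31$, which contradicts Step 2. **Q.E.D.**

*Proof of Theorem 1(b).* If $T\ge4G$, take the larger of the bounds in Propositions 3 and 5. Otherwise $T\sqrt\kappa\le\kappa$, and Proposition 3 suffices. **Q.E.D.**

## 5. DISTRIBUTED LASSO

The atom sets of Section 3.2 have size exponential in $k$. For the losses $f_s(\theta)=\frac12\|y_s-A_s\theta\|^2$ of [1], $2n$ atoms suffice. Each sampled agent then selects one signed coordinate with an extremal score, in the spirit of the extremal selection scheme of [1]. Let $H_s:=A_s^\top A_s$.

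**Corollary 1** *Under Assumption 1, suppose that the diagonal entries of $\frac1T\sum_sH_s$ are at most $\nu\mu$, for a known $\nu\ge1$. Then accuracy $\varepsilon$ is reached with probability at least $2/3$, using polynomially many arithmetic operations and $\tilde{\mathcal O}(Tk\sqrt{\nu\kappa}+k^2\nu\kappa)$ bits.*

*Proof.* Let $\mathcal D_s$ be the image under $d_s$ of the vertices of $\mathcal B$. Choose a random vertex $a$ with mean $\theta^\star$, independent of $s$, and put $d^\star:=H_s(a-\bar\theta)$. Then $\mathbb Ed^\star=b$. Since $H_s^2\preceq LH_s$,

$$\mathbb E\|d^\star\|^2\le V^2+\mathbb E\|H_s(a-\theta^\circ)\|^2\le V^2+R^2L\nu\mu\le9k\nu V^2.$$

Apply Proposition 2 with $W^2=9k\nu V^2$, $K=\ln(2n)$ and $\tau=\lceil k\sqrt{\nu\kappa}\rceil$. Then proceed as in Section 3.2. **Q.E.D.**

The interior condition cannot be dropped, even for LASSO. Take $T=2$, $r=1$ and the losses $\frac12\|\theta-2\cdot\mathbf 1_X\|^2$ and $\frac12\|\theta-2\cdot\mathbf 1_Y\|^2$, with $X\cap Y=\{i\}$. Then $k=\kappa=1$ and $\theta^\star=e_i$ lies on the boundary. The argument of Proposition 3, with one block of size $n$, shows that $\Omega(n)$ bits are needed for $\varepsilon\le1/10$. A similar reduction for the penalized LASSO appears in [21].

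## 6. CONCLUSIONS

We have shown that finding a sparse interior optimum in high dimension costs $k(T\sqrt\kappa+\kappa)$ bits, up to logarithmic factors. The two terms meet at $T=\sqrt\kappa$. This is both the number of atoms that the algorithm collects and the order of the number of groups in the hard instance.

Our count excludes the hub's relayed messages, and the complexity when each recipient's copy is charged remains open for large $T$. We also leave open the exact logarithmic factors, the smallest dimension in which the lower bound holds, and whether polynomial local computation can attain Theorem 1(a) for general convex losses.

## 7. REFERENCES

[1] J. Lafond, H.-T. Wai, and E. Moulines, "D-FW: Communication efficient distributed algorithms for high-dimensional sparse optimization," in *ICASSP*, 2016.

[2] G. Lan, Z. Li, and Y. Zhou, "A unified variance-reduced accelerated gradient method for convex optimization," in *NeurIPS*, 2019.

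[3] H.-T. Wai, J. Lafond, A. Scaglione, and E. Moulines, "Decentralized Frank-Wolfe algorithm for convex and non-convex problems," arXiv:1612.01216.

[4] A. Bellet, Y. Liang, A. B. Garakani, M.-F. Balcan, and F. Sha, "A distributed Frank-Wolfe algorithm for communication-efficient sparse learning," arXiv:1404.2644.

[5] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[6] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *STOC*, 2024.

[7] J. Acharya, C. De Sa, D. J. Foster, and K. Sridharan, "Distributed learning with sublinear communication," arXiv:1902.11259.

[8] P. Yue et al., "CORE: Common random reconstruction for distributed optimization with provable low communication complexity," arXiv:2309.13307.

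[9] A. Agarwal, S. Negahban, and M. J. Wainwright, "Stochastic optimization and sparse statistical recovery: An optimal algorithm for high dimensions," arXiv:1207.4421.

[10] A. Juditsky, A. Kulunchakov, and H. Tsyntseus, "Sparse recovery by reduced variance stochastic approximation," arXiv:2006.06365.

[11] R. Johnson and T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," in *NIPS*, 2013.

[12] L. K. Jones, "A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training," *Ann. Statist.*, 1992.

[13] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[14] T. S. Jayram, R. Kumar, and D. Sivakumar, "Two applications of information complexity," in *STOC*, 2003.

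[15] J. M. Phillips, E. Verbin, and Q. Zhang, "Lower bounds for number-in-hand multiparty communication complexity, made easy," in *SODA*, 2012.

[16] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

[17] D. Achlioptas, "Database-friendly random projections: Johnson-Lindenstrauss with binary coins," *J. Comput. Syst. Sci.*, 2003.

[18] P. Davies, V. Gurunathan, N. Moshrefi, S. Ashkboos, and D. Alistarh, "New bounds for distributed mean estimation and variance reduction," arXiv:2002.09268.

[19] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[20] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] P. Kacham and D. P. Woodruff, "Sketching algorithms and lower bounds for ridge regression," arXiv:2204.06653.
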